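# A short proof of the Hayashi–Zhang–Wu finite termination theorem for convex semi-infinite programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Zhang and Wu studied an explicit exchange method for smooth convex semi-infinite programs over a product of second-order cones. They assume a nonempty compact solution set, a Slater point, and constraints that affect the optimal value. Their main theorem gives finite termination without strict convexity, provided that the iterates satisfy uniform strict complementarity and two uniform conditions on the entering constraint. We give a short, self-contained proof under the same hypotheses. It evaluates two consecutive Lagrangians at one test point and then sums a telescoping inequality for complementary vectors. The same proof covers their variant for a single cone. We also reprove their result for strictly convex data, under a weaker hypothesis, and their approximation theorem.

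**Key words.** semi-infinite programming, exchange method, finite termination, second-order cone, strict complementarity

**Mathematics Subject Classification:** 90C34, 90C25

## 1 Introduction

This paper concerns the problem

$$\text{(SOCCSIP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathcal K,\quad c(x,s)\le 0\ \ \forall s\in\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^\ell$ is nonempty and compact, the functions $f$ and $c$ are continuously differentiable, and $f$ and all $c(\cdot,s)$ are convex on $\mathbb R^n$. The cone is $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$, where

$$\mathcal K^{r}:=\{(\xi,\tilde x)\in\mathbb R\times\mathbb R^{r-1}\mid \xi\ge\|\tilde x\|\},\qquad \mathcal K^1:=[0,\infty).$$

An exchange method solves relaxations of (1.1) with finitely many constraints, adding a violated constraint and discarding others at each step. Conditions that allow inactive cuts to be discarded go back to Topkis [11]. Explicit exchange methods were developed by Lai and Wu [6] for linear semi-infinite programs, and by Zhang, Wu and López [12] for convex ones. The main obstacle to termination is that the iterates may keep moving while the objective value stalls. A strictly convex objective excludes this [10], and one can also regularize the subproblems [1, 8].

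Hayashi and Wu [2] treated (1.1) with affine data. Hayashi, Zhang and Wu [4] extended the analysis to general convex data. Their main theorem [4, Theorem 4.2] replaces strict convexity by uniform nondegeneracy conditions on the iterates, recalled below as Assumption C. A second theorem [4, Theorem 4.3] omits one of these conditions when $\mathcal K$ is a single cone. According to its abstract, the journal version [3] handles the non-strictly convex case for affine or quadratic constraints. Our comparison is with the general statements in [4].

The purpose of this paper is to give one short proof of both theorems, under their original Assumptions A and C (Theorem 4.2 below). We keep the plan of [4]. If $x^k$ are the iterates of an infinite run and $z^k$ their conic multipliers, then $(z^k)^\top x^{k+1}$ tends to zero while $(z^{k+1})^\top x^k$ stays away from zero, and these facts are incompatible. The simplifications are as follows.

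- The lower bound on $(z^{k+1})^\top x^k$ comes from evaluating two consecutive Lagrangians at one point between $x^k$ and $x^{k+1}$. This replaces the four Taylor remainders of [4], the identities and the symmetry lemma relating them, and the passage to accumulation points.
- The contradiction comes from one telescoping inequality (Lemma 2.1). Spectral frames need not be matched between iterations, and their vanishing coordinates need not be counted.
- The single-cone theorem needs no separate proof, because the lower bound itself supplies the omitted condition.

The elementary bounds in Proposition 4.1 and the stabilization of multipliers in the proof of Theorem 4.2 also appear in [4], and we reprove them. The Lagrangian inequality (3.3) is standard. Our use of it along a segment resembles the descriptions of convex solution sets in [5, 7].

Section 2 contains the standing assumption and the lemma on cones. Section 3 states the algorithm, and Section 4 proves the termination and approximation theorems.

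## 2 Preliminaries

For $E\subset\Omega$, put

$$\mathcal F(E):=\{x\in\mathcal K\mid c(x,s)\le0\ \ \forall s\in E\},\qquad V(E):=\inf_{\mathcal F(E)}f .$$

Let $V^*:=V(\Omega)$, and let $\mathcal S$ be the solution set of (1.1). The following assumption, taken from [4], is in force throughout.

**Assumption A** (i) *$\mathcal S$ is nonempty and compact.* (ii) *$\inf_{\mathcal K}f<V^*$.* (iii) *Some $\bar x\in\mathcal K$ satisfies $c(\bar x,s)<0$ for every $s\in\Omega$.*

The algorithm starts from a finite set $\Omega_0\subset\Omega$ such that

$$\mathcal F(\Omega_0)\cap\{f\le V^*\}\ \text{is bounded},\qquad V(\Omega_0)>\inf_{\mathcal K}f. \tag{2.1}$$

Every initial set allowed in [4] has these properties. For completeness we check that such a set exists.

**Proposition 2.1** *Under Assumption A, some finite $\Omega_0\subset\Omega$ satisfies (2.1).*

**Proof.** Take an open ball containing $\mathcal S$. The part of its boundary in $\mathcal K\cap\{f\le V^*\}$ is compact and has no feasible point. It is therefore covered by finitely many open sets $\{c(\cdot,s)>0\}$, say with $s\in\Omega_1$. The convex set $\mathcal F(\Omega_1)\cap\{f\le V^*\}$ contains $\mathcal S$ and avoids the boundary, so it lies in the ball.

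Now fix $v$ with $\inf_{\mathcal K}f<v<V^*$. The compact set $\mathcal F(\Omega_1)\cap\{f\le v\}$ has no feasible point and can be covered in the same way. Adding the new indices to $\Omega_1$ gives $\Omega_0$ with $V(\Omega_0)\ge v$. ∎

We turn to the cone. Write $u\preceq v$ when $v-u\in\mathcal K$, and use the same notation within each block. Let $e=(e_1,\dots,e_m)$, where $e_j:=(1,0,\dots,0)\in\mathbb R^{n_j}$. Every $u$ satisfies $u\preceq\sqrt2\|u\|e$. Since vectors of $\mathcal K$ have nonnegative inner products,

$$0\preceq u\preceq u',\quad 0\preceq v\preceq v'\quad\Longrightarrow\quad u^\top v\le (u')^\top v'. \tag{2.2}$$

Let $x,z\in\mathcal K$ and $x^\top z=0$. Then $x_j^\top z_j=0$ in every block. If $x_j$ and $z_j$ are both nonzero, then $n_j\ge2$, and the equality case of the Cauchy–Schwarz inequality gives

$$x_j=a\,p_j,\qquad z_j=b\,(e_j-p_j),\qquad p_j=\tfrac12(1,w),\quad \|w\|=1, \tag{2.3}$$

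with $a=\sqrt2\|x_j\|$ and $b=\sqrt2\|z_j\|$. The vectors $p_j$ and $e_j-p_j$ are orthogonal and lie in $\mathcal K^{n_j}$. Hence, in this case,

$$\delta e_j\preceq x_j+z_j\preceq\mu e_j\iff a,b\in[\delta,\mu]. \tag{2.4}$$

**Lemma 2.1** *Let $\{x^k\}$ and $\{z^k\}$ be bounded sequences in $\mathcal K$ with $(x^k)^\top z^k=0$. Suppose that $x^k+z^k\succeq\delta e$ for some $\delta>0$ and all large $k$. Then*

$$\sum_k (z^k)^\top x^{k+1}<\infty\quad\Longrightarrow\quad\sum_k (z^{k+1})^\top x^k<\infty .$$

**Proof.** After discarding finitely many terms, we have $\delta e\preceq x^k+z^k\preceq\mu e$ for some $\mu$ and all $k$. In particular, $x_j^k$ and $z_j^k$ never vanish together. Put $p_j^k:=e_j$ if $z_j^k=0$, put $p_j^k:=0$ if $x_j^k=0$, and otherwise take $p_j^k$ from (2.3). Let $q^k:=e-p^k$. In all three cases, using (2.4) in the last, we get

$$0\preceq\delta p^k\preceq x^k\preceq\mu p^k,\qquad 0\preceq\delta q^k\preceq z^k\preceq\mu q^k. \tag{2.5}$$

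The definition of $q^k$ gives the identity

$$(q^{k+1})^\top p^k=(q^k)^\top p^{k+1}+e^\top p^k-e^\top p^{k+1}. \tag{2.6}$$

By (2.2), (2.5) and (2.6),

$$(z^{k+1})^\top x^k\le\mu^2(q^{k+1})^\top p^k\le\frac{\mu^2}{\delta^2}(z^k)^\top x^{k+1}+\mu^2\big(e^\top p^k-e^\top p^{k+1}\big).$$

Sum over $k$. The last term telescopes, and $0\le e^\top p^k\le m$. ∎

Identity (2.6) extends [4, (4.28)], which is the case of one cone with both pairs of the form (2.3). There the telescoping term is zero.

## 3 The exchange method and its Lagrangians

For a finite set $E$ with $\Omega_0\subset E\subset\Omega$, let $\mathrm{CSOCP}(E)$ be the problem of minimizing $f$ over $\mathcal F(E)$. It has a solution by (2.1), and Lagrange multipliers exist by Slater's condition [9, Theorem 28.2]. The method of [4] is the following.

**Algorithm 1**

**Step 0.** Choose $\eta>0$ and finite sets $\Omega_0\subset E_0\subset\Omega$ with $\Omega_0$ satisfying (2.1). Compute a solution $x^0$ of $\mathrm{CSOCP}(E_0)$ with multipliers $\nu_0$. Set $k:=0$.

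**Step 1.** If $c(x^k,s)\le\eta$ for all $s\in\Omega$, stop. Otherwise pick any $s_k\in\Omega$ with $c(x^k,s_k)>\eta$.

**Step 2.** Compute a solution $x^{k+1}$ of $\mathrm{CSOCP}(E_k\cup\{s_k\})$ with multipliers $\nu_{k+1}$.

**Step 3.** Set $E_{k+1}:=\Omega_0\cup\{s\in E_k\cup\{s_k\}\mid\nu_{k+1}(s)>0\}$. Increase $k$ by one and return to Step 1.

We extend $\nu_k$ by zero outside $E_k$, so that all sums over $s$ are finite. Note that $s_k\notin E_k$, and that both $x^k$ and $x^{k+1}$ belong to $\mathcal F(E_k)$. The optimality conditions read

$$\begin{gathered} z^k:=\nabla f(x^k)+\sum_s\nu_k(s)\nabla_xc(x^k,s)\in\mathcal K,\qquad (z^k)^\top x^k=0,\\ \nu_k(s)\ge0,\qquad \nu_k(s)\,c(x^k,s)=0 . \end{gathered} \tag{3.1}$$

Define the convex function

$$L_k(y):=f(y)+\sum_s\nu_k(s)\,c(y,s)-(z^k)^\top y. \tag{3.2}$$

By (3.1), $\nabla L_k(x^k)=0$ and $L_k(x^k)=f(x^k)$. Hence $L_k\ge f(x^k)$ everywhere, that is,

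$$(z^k)^\top y-\sum_s\nu_k(s)\,c(y,s)\le f(y)-f(x^k)\qquad(y\in\mathbb R^n). \tag{3.3}$$

For $y\in\mathcal F(E_k)$, every term on the left contributes a nonnegative amount. Taking $y\in\mathcal S$ shows that $f(x^k)\le V^*$.

## 4 Convergence analysis

We first record what (3.3) implies for an infinite run. The termination theorems then follow by choosing a suitable point between $x^k$ and $x^{k+1}$.

### 4.1 Basic estimates

Write $\varepsilon_k:=f(x^{k+1})-f(x^k)$.

**Proposition 4.1** *Suppose that Assumption A holds and Algorithm 1 does not stop. Then $\varepsilon_k\ge0$, $\sum_k\varepsilon_k<\infty$, and*

$$(z^k)^\top y+\sum_s\nu_k(s)\,|c(y,s)|\le f(y)-f(x^k)\le\varepsilon_k\qquad(y\in[x^k,x^{k+1}]). \tag{4.1}$$

*Moreover, there are $M,\rho>0$ such that, for all $k$,*

$$\|x^k\|\le M,\qquad \|z^k\|\le M,\qquad \sum_s\nu_k(s)\le M,\qquad \|x^k-x^{k+1}\|\ge\rho. \tag{4.2}$$

**Proof.** The segment lies in $\mathcal F(E_k)$, so (3.3) gives the first inequality of (4.1). The choice $y=x^{k+1}$ shows that $\varepsilon_k\ge0$, and convexity of $f$ then gives the second inequality. Since $f(x^k)\le V^*$, the series converges, and $\{x^k\}$ is bounded by (2.1).

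Let $\beta:=-\max_{s\in\Omega}c(\bar x,s)>0$. Taking $y=\bar x$ in (3.3) yields $\beta\sum_s\nu_k(s)\le f(\bar x)-f(x^0)$. Thus $\{z^k\}$ is bounded as well, by (3.1).

Finally, let $B:=\{x\mid\|x\|\le M\}$, and let $\Lambda>0$ bound $\|\nabla_xc\|$ on $B\times\Omega$. Then

$$\eta<c(x^k,s_k)-c(x^{k+1},s_k)\le\Lambda\|x^k-x^{k+1}\|,$$

so we may take $\rho:=\eta/\Lambda$. ∎

We keep the notation $M$, $\rho$ and $B$ below.

### 4.2 Finite termination when no segment is flat

The next assumption holds in particular when $f$, or every $c(\cdot,s)$, is strictly convex. That is the hypothesis of [4, Theorem 4.1]. Our proof adapts the familiar midpoint argument (see, e.g., [10, Lemma 3.4]) and is not needed for the main theorem.

**Assumption B** *One of the following holds: (a) $f$ is not constant on any segment of positive length; (b) for every $s\in\Omega$, the function $c(\cdot,s)$ is not constant on any segment of positive length.*

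**Theorem 4.1** *Under Assumptions A and B, Algorithm 1 stops after finitely many iterations.*

**Proof.** Suppose that it does not. For a convex function $\theta$, put

$$\Delta_\theta(x,x'):=\max\{\theta(x),\theta(x')\}-\theta\big(\tfrac12(x+x')\big)\ge0 .$$

This vanishes only if $\theta$ is constant on $[x,x']$. We have $f(x^k)\le f(x^{k+1})$, and $c(x^k,s)=0\ge c(x^{k+1},s)$ whenever $\nu_k(s)>0$. Therefore (4.1), applied at the midpoint, gives

$$\Delta_f(x^k,x^{k+1})+\sum_s\nu_k(s)\,\Delta_{c(\cdot,s)}(x^k,x^{k+1})\le\varepsilon_k\to0 .$$

The pairs $(x^k,x^{k+1})$ lie in the compact set $D:=\{(x,x')\in B\times B\mid\|x-x'\|\ge\rho\}$.

In case (a), $\Delta_f$ has a positive minimum on $D$, a contradiction. In case (b), $\Delta_{c(\cdot,s)}(x,x')$ has a positive minimum on $D\times\Omega$, so $\sum_s\nu_k(s)\to0$. For each fixed $y\in\mathcal K$, (3.3) now gives

$$V(\Omega_0)\le f(x^k)\le f(y)+\sum_s\nu_k(s)\,c(y,s)\to f(y),$$

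contrary to (2.1). ∎

### 4.3 Finite termination under uniform nondegeneracy

We now come to the main theorem. Its hypothesis is a condition on the run, and the theorem says that no infinite run satisfies it.

**Assumption C** *There is $\delta>0$ such that, for all sufficiently large $k$:*

(i) $x^k+z^k\succeq\delta e$;

(ii) $\max\{\nu_k(s),-c(x^k,s)\}\ge\delta$ *for every* $s\in E_k$;

(iii) $\nu_{k+1}(s_k)\ge\delta$;

(iv) $\nabla_xc(x^{k+1},s_k)^\top(x^k-x^{k+1})\ge\delta\|x^k-x^{k+1}\|$.

This is Assumption C of [4], with (i) written without coordinates. To see this, let $\lambda_1(\xi,\tilde x):=\xi-\|\tilde x\|$ and $\lambda_2(\xi,\tilde x):=\xi+\|\tilde x\|$, both equal to $\xi$ in dimension one. Up to fixed positive factors, condition (i) of [4] bounds

$$\max\{\lambda_1(x_j^k),\lambda_2(z_j^k)\}\quad\text{and}\quad\max\{\lambda_2(x_j^k),\lambda_1(z_j^k)\}$$

from below by $\delta$ in every block. In each of the cases $x_j^k=0$, $z_j^k=0$ and (2.3), the smaller of these two numbers is $\lambda_1(x_j^k+z_j^k)$. Since $\lambda_1(u)\ge\delta$ means $u\succeq\delta e_j$, the two formulations differ only in the value of $\delta$.

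**Theorem 4.2** *Let Assumption A hold. Suppose either that Assumption C holds, or that $\mathcal K=\mathcal K^n$ and parts (ii)–(iv) of Assumption C hold. Then Algorithm 1 stops after finitely many iterations.*

**Proof.** Suppose that it does not. All assertions below are for sufficiently large $k$.

We first compare consecutive multipliers. By (ii) and complementarity, every positive $\nu_k(s)$ is at least $\delta$. If $s\in\Omega_0$ and $\nu_k(s)>0$, then (4.1) gives $|c(x^{k+1},s)|\le\varepsilon_k/\delta<\delta$, and so $\nu_{k+1}(s)>0$ by (ii). Thus the subsets $\{s\in\Omega_0\mid\nu_k(s)>0\}$ of the finite set $\Omega_0$ are eventually nondecreasing, hence eventually constant. On $E_k\setminus\Omega_0$, the multiplier $\nu_k$ is positive by Step 3. Consequently, for $s\in E_k$, the inequality $\nu_{k+1}(s)>0$ implies $\nu_k(s)\ge\delta$. By (4.2),

$$\nu_{k+1}(s)\le\frac M\delta\,\nu_k(s)\qquad(s\in E_k). \tag{4.3}$$

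Next, put $u^k:=x^k-x^{k+1}$ and consider the test point $y^k:=x^{k+1}+tu^k$. Recall that $\nabla L_{k+1}(x^{k+1})=0$. The gradients $\nabla f$ and $\nabla_xc$ are uniformly continuous on $B$ and $B\times\Omega$, and we have $\sum_s\nu_{k+1}(s)\le M$ and $\|u^k\|\le 2M$. We can therefore fix $t\in(0,1]$, independent of $k$, such that $\|\nabla L_{k+1}(y^k)\|\le\delta^2/2$. By convexity,

$$L_{k+1}(y^k)\le L_{k+1}(x^{k+1})+t\,\nabla L_{k+1}(y^k)^\top u^k\le f(x^{k+1})+\tfrac12\delta^2t\|u^k\|. \tag{4.4}$$

On the other hand, $L_{k+1}(y^k)$ is the sum of the four left-hand sides below:

$$\begin{aligned} f(y^k)&\ge f(x^{k+1})-\varepsilon_k &&\text{by (4.1)},\\ \sum_{s\in E_k}\nu_{k+1}(s)\,c(y^k,s)&\ge-\frac M\delta\,\varepsilon_k &&\text{by (4.1) and (4.3)},\\ \nu_{k+1}(s_k)\,c(y^k,s_k)&\ge\delta^2t\|u^k\| &&\text{by (iii) and (iv)},\\ -(z^{k+1})^\top y^k&=-t\,(z^{k+1})^\top x^k &&\text{by (3.1)}. \end{aligned}$$

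In the third line we used $c(x^{k+1},s_k)=0$, which follows from (iii), and the gradient inequality $c(y^k,s_k)\ge t\,\nabla_xc(x^{k+1},s_k)^\top u^k$. Add the four lines and compare with (4.4). Since $\|u^k\|\ge\rho$ and $\varepsilon_k\to0$, we obtain

$$(z^{k+1})^\top x^k\ \ge\ \frac{\delta^2}2\|u^k\|-\Big(1+\frac M\delta\Big)\frac{\varepsilon_k}t\ \ge\ \gamma:=\frac{\delta^2\rho}4>0. \tag{4.5}$$

So far (i) has not been used. If $\mathcal K=\mathcal K^n$, then (4.5) and (4.2) give $\|x^k\|,\|z^k\|\ge\gamma/M$ for large $k$. Then $x^k+z^k\succeq(\gamma/M)e$ by (2.3), so (i) holds with another constant.

Lemma 2.1 therefore applies under either hypothesis. By (4.1), $\sum_k(z^k)^\top x^{k+1}\le\sum_k\varepsilon_k<\infty$. The lemma gives $(z^{k+1})^\top x^k\to0$, which contradicts (4.5). ∎

**Remark 4.1** The last step of the proof of [4, Theorem 4.2] expands $(z^{k+1})^\top x^k$ in two consecutive spectral frames and displays only the products of matching frame vectors. When the frames differ, mixed products also occur and require a further estimate. Lemma 2.1 avoids this expansion.

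**Remark 4.2** The affine and quadratic cases of [4, Propositions 4.7 and 4.8] follow directly. If every $c(\cdot,s)$ is affine, the left side of (iv) equals $c(x^k,s_k)-c(x^{k+1},s_k)>\eta\ge\eta\|u^k\|/(2M)$. Hence (iv) may be omitted from Theorem 4.2.

Suppose instead that $c(x,s)=x^\top Q(s)x+2q(s)^\top x+r(s)$, where $Q(s)$ is symmetric positive semidefinite and $q(s)^\top\xi\ne0$ for every nonzero $\xi\in\ker Q(s)$. If $c(\cdot,s)$ were constant on a segment with direction $\xi\ne0$, we would have $Q(s)\xi=0$ and then $q(s)^\top\xi=0$. Thus Assumption B holds, and Theorem 4.1 gives termination under Assumption A with no part of Assumption C.

### 4.4 Accuracy of the output

We finish with the approximation result [4, Theorem 4.4].

**Theorem 4.3** *Let Assumption A hold, and suppose that for each small $\eta>0$ a run of Algorithm 1 with tolerance $\eta$ stops at a point $x_\eta$. Then $\operatorname{dist}(x_\eta,\mathcal S)\to0$ as $\eta\downarrow0$.*

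**Proof.** The convex set

$$\mathcal S_\eta:=\{x\in\mathcal K\mid f(x)\le V^*,\ c(x,s)\le\eta\ \ \forall s\in\Omega\}$$

contains $\mathcal S$ and $x_\eta$. Suppose that $\operatorname{dist}(x_\eta,\mathcal S)\ge r>0$ along a sequence $\eta\downarrow0$. A segment from $x_\eta$ to a point of $\mathcal S$ then contains some $y_\eta\in\mathcal S_\eta$ with $\operatorname{dist}(y_\eta,\mathcal S)=r$. Since $\mathcal S$ is compact, these points have an accumulation point. It lies in $\mathcal S_0=\mathcal S$ and also at distance $r$ from $\mathcal S$, which is impossible. ∎

## References

[1] G. Bigi and R. Tomassini, *Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization*, arXiv:2611.03920, 2026.

[2] S. Hayashi and S.-Y. Wu, *An explicit exchange algorithm for linear semi-infinite programming problems with second-order cone constraints*, SIAM Journal on Optimization, 20 (2009), pp. 1527–1546.

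[3] S. Hayashi, S.-Y. Wu, and L. Zhang, *Computation algorithm for convex semi-infinite program with second-order cones: special analyses for affine and quadratic case*, Journal of Scientific Computing, 68 (2016), doi:10.1007/s10915-015-0149-6.

[4] S. Hayashi, L. Zhang, and S.-Y. Wu, *On finite convergence of an explicit exchange method for convex semi-infinite programming problems with second-order cone constraints*, Technical Report 2011-016, Department of Applied Mathematics and Physics, Kyoto University, 2011.

[5] V. Jeyakumar, G. M. Lee, and N. Dinh, *Lagrange multiplier conditions characterizing the optimal solution sets of cone-constrained convex programs*, Journal of Optimization Theory and Applications, 123 (2004), pp. 83–103.

[6] H. C. Lai and S.-Y. Wu, *On linear semi-infinite programming problems: an algorithm*, Numerical Functional Analysis and Optimization, 13 (1992), pp. 287–304.

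[7] O. L. Mangasarian, *A simple characterization of solution sets of convex programs*, Operations Research Letters, 7 (1988), pp. 21–26.

[8] T. Okuno, S. Hayashi, and M. Fukushima, *A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints*, SIAM Journal on Optimization, 22 (2012), pp. 1009–1028.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[10] J. Schmid and M. Poursanidis, *Approximate solutions of convex semi-infinite optimization problems in finitely many iterations*, arXiv:2105.08417, 2021.

[11] D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Operations Research, 18 (1970), pp. 404–413.

[12] L. Zhang, S.-Y. Wu, and M. A. López, *A new exchange method for convex semi-infinite programming*, SIAM Journal on Optimization, 20 (2010), pp. 2959–2977.
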